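\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}

\title{The Stable Sampling Rate of Kernel Slicing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Slicing reduces high-dimensional kernel sums to one-dimensional ones, but it requires the cosine coefficients of a one-dimensional kernel.
A recent algorithm computes $K$ of them from $J$ cosine coefficients of the given kernel by regularized least squares.
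We determine, up to absolute constants, how large $J$ must be as a function of $K$, the dimension $d$ and the regularization parameter $\tau\le 1/(dK)$.
Without regularization, the answer is $K\min\{K,d\}$, and fewer coefficients amplify the worst case error exponentially.
With moderate regularization, it drops to $\ln^2(1/\tau)+K\sqrt{\ln(1/\tau)/d}$, which can be far below the number of unknowns.
We also estimate the smallest singular value of the slicing operator on cosine polynomials from both sides.
\end{abstract}

\section{Introduction}

Many kernel methods spend most of their time on sums $\sum_i w_iF(|x_i-y_j|)$ over large point sets in $\R^d$.
The slicing algorithm \cite{H24} projects the points onto random lines and evaluates one-dimensional sums there by fast Fourier transforms.
It needs a function $f$ with $F(|x|)=\mathbb E[f(|\langle \xi,x\rangle|)]$ for a uniformly distributed unit vector $\xi$.
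For $d\ge3$, this means that $F=\Sd[f]$, where
\begin{equation}
\Sd[f](s)\coloneqq\int_0^1 f(st)\varrho_d(t)\dd t,\qquad
\varrho_d(t)\coloneqq c_d(1-t^2)^{\frac{d-3}{2}},\qquad
c_d\coloneqq\tfrac{2\Gamma(\frac d2)}{\sqrt\pi\,\Gamma(\frac{d-1}{2})}.
\end{equation}

Rux, Hertrich and Neumayer \cite{RHN25} proposed to compute $f$ numerically.
Let $g_0=1$ and $g_k(t)=\sqrt2\cos(\pi kt)$ be the cosine basis of $L^2([0,1])$, let $\|\cdot\|$ be the norm of this space, and let $\GG_K$ be the span of $g_0,\ldots,g_{K-1}$.
They minimize the Tikhonov functional
\begin{equation}\label{eq:objective}
E_F(f)\coloneqq\bigl(\|\Sd[f]-F\|^2+\tau^2\|f\|^2\bigr)^{1/2},\qquad f\in\GG_K,
\end{equation}
or a variant with $H^1$ norms.
In the cosine basis, this is a least squares problem whose matrix $S_{j,k}=\langle g_j,\Sd[g_k]\rangle$ has $K$ columns and infinitely many rows.
Their frequency domain algorithm \cite[Alg.~2]{RHN25} keeps the first $J$ rows, with $J=4K$ in the accuracy experiments.
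Their error estimates, however, concern the problem with all rows.
This leads to the question of the present paper.
\emph{How many rows are needed so that the truncation costs at most a factor of two in \eqref{eq:objective}?}

\paragraph{Contribution and Outline}
We make the question precise in Section~\ref{sec:background}.
In Section~\ref{sec:operator}, we study $\Sd$ on $\GG_K$ and determine its smallest singular value up to a factor $\e^{\mathcal O(\min\{K,d\})}$.
The main result is Theorem~\ref{thm:main} in Section~\ref{sec:rate}.
It gives the required number of rows up to absolute constants for all $K$, all $d$ and all $0\le\tau\le 1/(dK)$.
Without regularization, this number is of order $K\min\{K,d\}$, so that no fixed ratio $J/K$ works in all dimensions.
With moderate regularization, a larger dimension helps.
For $K=d$, for example, the order is $d^2$ if $\tau=0$ and only $\sqrt{d\ln d}$ if $\tau=d^{-2}$.
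In Section~\ref{sec:below}, we prove matching exponential bounds for the loss caused by too few rows.
The lower bounds on the number of rows and on the loss apply to every method that reads only the first $J$ cosine coefficients of $F$.
Section~\ref{sec:conclusions} states what remains open.

\section{Background}\label{sec:background}

We first discuss earlier work and then express our question through a ratio of two norms.

\subsection{Related Literature}

\paragraph{Slicing}
Fast kernel summation by slicing was introduced in \cite{H24}.
The error due to the choice of directions is analyzed in \cite{HJQ25}, and inversion formulas for $\Sd$ are given in \cite{RQS25}.
The paper \cite{RHN25} bounds the norm of $\Sd$ and the error of best approximation from $\Sd[\GG_K]$.
It also points out that $\Sd$ is ill-conditioned.
We know of no earlier estimate for the number of rows, and of no two-sided estimate for the conditioning on $\GG_K$.

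\paragraph{Generalized Sampling}
Truncated least squares problems of this kind are the subject of generalized sampling, where the required number of rows is called the stable sampling rate, see \cite{AHP13} and the survey \cite{AHRT14}, which also covers inverse problems.
The abstract theory does not give its size, which has to be found for each pair of spaces.
For Fourier samples, it is linear for wavelets \cite{AHKM15}.
For algebraic polynomials, quadratically many samples suffice \cite{HG10}, and fewer cause exponential instability \cite{AHS14}.
Our rate for $\tau=0$ moves from the linear to the quadratic behavior as $d$ grows.
It is known for Fourier extensions \cite{AHM14} and polynomial frames \cite{AS23} that regularization can turn a quadratic rate into a linear one.

We borrow three ideas from the literature.
The first is the description of the loss by an angle between subspaces \cite{AHP13}.
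The second is to view Fourier coefficients as values of a polynomial in the inverse frequency and to exploit the growth of Chebyshev polynomials \cite{AHS14}.
The third is that sums of $M$ real exponentials with exponents of size $N$ can vary on the scale $1/(MN)$, as in Newman's inequality \cite{N76}.

\subsection{The Truncated Problem}

Let $\Pi_J$, $J\ge1$, be the orthogonal projection of $L^2([0,1])$ onto $\GG_J$.
With exact matrix entries and data, the frequency domain algorithm returns a minimizer $\hat f\in\GG_K$ of
\begin{equation}\label{eq:truncated}
\|\Pi_J(\Sd[f]-F)\|^2+\tau^2\|f\|^2.
\end{equation}
Let $\mu(J)$ be the smallest constant such that $E_F(\hat f)\le\mu(J)\min_{f\in\GG_K}E_F(f)$ holds for every $F\in L^2([0,1])$ and every minimizer $\hat f$, with $\mu(J)=\infty$ if there is none.
The \emph{stable sampling rate} is
\begin{equation}
\Theta=\Theta(K,d,\tau)\coloneqq\min\{J\ge1:\mu(J)\le2\}.
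\end{equation}
For $f\in\GG_K$, we set
\begin{equation}
Y(f)^2\coloneqq\|\Sd[f]\|^2+\tau^2\|f\|^2,\qquad
Y_J(f)^2\coloneqq\|\Pi_J\Sd[f]\|^2+\tau^2\|f\|^2.
\end{equation}
The next lemma adapts a result of \cite{AHP13} to the regularized problem.

\begin{lemma}\label{lem:ratio}
It holds that $\mu(J)=\sup\{Y(f)/Y_J(f):0\ne f\in\GG_K\}$.
No method whose output in $\GG_K$ depends only on $\Pi_JF$ achieves a smaller constant.
\end{lemma}
For the proof, see Appendix~\ref{app:ratio}.
In particular, $\mu$ is nonincreasing in $J$ and in $\tau$.
If $\tau=0$ and $J<K$, then $\mu(J)=\infty$.

\subsection{Notations}

Throughout, $d\ge3$, $K\ge2$ and $n\coloneqq(d-1)/2$, so that $d/3\le n<d/2$ and $1\le c_d\le\sqrt d$.
The letters $C$ and $c$ denote positive absolute constants that may change from line to line.
Within a proof, $A$ is a sufficiently large and $\epsilon$ a sufficiently small absolute constant.
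We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$.
The norm of $L^2(I)$ is $\|\cdot\|_I$.
For $f\in\GG_K$, we always write $H\coloneqq\Sd[f]$, which is an even entire function.
We often use $\|f\|_\infty\le\sqrt{2K}\|f\|$ and Bernstein's inequality, by which each derivative of $f$ costs at most a factor $\pi K$ in either norm.

Let $I$ be an interval of length $h$ with middle half $I'$ and an endpoint $x_0$.
Every polynomial $p$ of degree less than $k$ satisfies the classical inequalities
\begin{equation}\label{eq:poly}
\|p'\|_I\le\frac{Ck^2}{h}\|p\|_I,\quad
\|p^{(i)}\|_{I'}\le\Bigl(\frac{Ck}{h}\Bigr)^i\|p\|_I,\quad
|p^{(i)}(x_0)|\le\frac{k}{\sqrt h}\,\frac{(k^2/h)^i}{i!}\|p\|_I.
\end{equation}
They follow by expanding $p$ into Legendre polynomials $P_l$.
Indeed, $\|P_l'\|_{[-1,1]}^2=l(l+1)$, the $P_l^{(i)}$ are orthogonal for the weight $(1-x^2)^i$ with squared norms $\frac{2}{2l+1}\frac{(l+i)!}{(l-i)!}$, and $2^ii!\,P_l^{(i)}(1)=\frac{(l+i)!}{(l-i)!}\le k^{2i}$ for $i\le l<k$.

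\section{The Slicing Operator on Cosine Polynomials}\label{sec:operator}

The monomials are eigenfunctions of $\Sd$.
We estimate the eigenvalues in Section~\ref{sec:eigen} and compare $\GG_K$ with the even monomials in Section~\ref{sec:monomials}.
This gives the smallest singular value in Section~\ref{sec:singular}.

\subsection{Eigenvalues}\label{sec:eigen}

For $\operatorname{Re}z>-1$, we have $\Sd[t^z]=\beta(z)s^z$ with
\begin{equation}\label{eq:beta}
\beta(z)\coloneqq\int_0^1t^z\varrho_d(t)\dd t=\frac{\Gamma(n+\frac12)\,\Gamma(\frac{z+1}{2})}{\sqrt\pi\,\Gamma(n+\frac{z+1}{2})},
\qquad
\beta(2j)=\prod_{i=0}^{j-1}\frac{i+\frac12}{n+i+\frac12}.
\end{equation}
For $g\in L^2(\R_+)$, let $\tilde g$ be the unitary Fourier transform of $x\mapsto\e^{x/2}g(\e^x)$.
The map $g\mapsto\tilde g$ is an isometry, and a substitution gives
\begin{equation}\label{eq:mellin}
\widetilde{\Sd[g]}(\omega)=\beta(-\tfrac12+\ii\omega)\,\tilde g(\omega).
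\end{equation}

\begin{lemma}\label{lem:beta}
For integers $j\ge1$, real $1\le\kappa\le n$ and $\omega\in\R$, it holds that
\begin{gather}
(1+n/j)^j\le 1/\beta(2j)\le(1+n/j)^j(1+j/n)^n,\label{eq:beta_real}\\
C^{-d}(1+|\omega|/d)^{-n}\le|\beta(-\tfrac12+\ii\omega)|\le2\sqrt d\,\min\{1,(3\kappa/|\omega|)^\kappa\}.\label{eq:beta_complex}
\end{gather}
\end{lemma}
We prove this in Appendix~\ref{app:beta}.

\subsection{Comparison with Monomials}\label{sec:monomials}

Set $y=y(t)\coloneqq\sin^2(\pi t/2)$.
Then $\GG_r$ consists of the polynomials in $y$ of degree less than $r$.

\begin{lemma}\label{lem:monomials}
Let $Q(t)=\prod_{i=1}^r\frac{y(t)-y_i}{1-y_i}$ with $y_1,\ldots,y_r\in[0,1)$.
For every integer $j\ge0$, there is $p_j\in\GG_r$ with $|t^{2j}-p_j(t)|\le|Q(t)|$ on $[0,1]$.
If $Q=y^r$, we can take the Taylor polynomial of $t^{2j}$ in the variable $y$, and then $0\le p_j\le1$ on $\R$.
\end{lemma}
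\begin{proof}
On $[0,1]$, the function $t^{2j}=(\frac2\pi\arcsin\sqrt y)^{2j}$ is a power series in $y$ whose coefficients are nonnegative and sum to one.
We let $p_j$ be its Hermite interpolant at $y_1,\ldots,y_r$.
It then suffices to bound the interpolation error of $y^k$ for $k\ge r$.
This error equals $h_{k-r}(y_1,\ldots,y_r,y)\prod_i(y-y_i)$, where $h_l$ is the complete homogeneous symmetric polynomial of degree $l$.
For $y\in[0,1]$, we have
\begin{equation*}
0\le h_{k-r}(y_1,\ldots,y_r,y)\le\sum_{l=0}^\infty h_l(y_1,\ldots,y_r)=\prod_{i=1}^r(1-y_i)^{-1}.\qedhere
\end{equation*}
\end{proof}

Besides $Q=y^r$, we use powers of the Fej\'er kernel.
For an integer $\rho\ge2$, let
\begin{equation}
Q_\rho(t)\coloneqq\biggl(\frac{\sin(\pi\rho(1-t)/2)}{\rho\sin(\pi(1-t)/2)}\biggr)^{2d}.
\end{equation}
This function has the form required in Lemma~\ref{lem:monomials} with $r=d(\rho-1)$, the $y_i$ being $d$ copies of $\cos^2(\pi l/\rho)$, $l=1,\ldots,\rho-1$.
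On $[0,1]$, it satisfies $0\le Q_\rho\le W^2$ with the nondecreasing function $W(t)\coloneqq\min\{1,(\rho(1-t))^{-d}\}$.
Hence $Q_\rho(st)\le W(s)W(t)$.
Since $\|W\|^2\le2/\rho$ and $\varrho_d(t)\le\sqrt d\,(2(1-t))^{n-1}$, we get
\begin{equation}\label{eq:fejer}
\|\Sd[Q_\rho]\|\le\sqrt{2/\rho}\;\sqrt d\,2^{n-1}\rho^{-n}\Bigl(\frac1n+\frac1{d-n}\Bigr)\le3\rho^{-1/2}(2/\rho)^n.
\end{equation}

Next, we show that the elements of $\Sd[\GG_K]$ grow like polynomials of degree $\mathcal O(K)$, uniformly in the dimension.

\begin{proposition}\label{prop:growth}
For $f\in\GG_K$, it holds that
\begin{equation}
\max_{|z|\le3}|H(z)|\le C^K\|H\|\qquad\text{and}\qquad\beta(2K-2)\|f\|\le C^K\|H\|.
\end{equation}
\end{proposition}
\begin{proof}
Write $f(t)=\sum_jb_jt^{2j}$, so that $H(s)=\sum_j\beta(2j)b_js^{2j}$, and set $Z\coloneqq\sum_{j<K}\beta(2j)|b_j|$.
As a function of $y$, $f$ equals its Taylor polynomial of degree $K-1$.
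Thus $f=\sum_{j<K}b_jp_j$ with the $p_j$ of Lemma~\ref{lem:monomials} for $Q=y^K$.
Since $\beta$ is decreasing, this gives $\beta(2K-2)\|f\|_\infty\le Z$.
Bernstein's inequality then yields
\begin{equation}\label{eq:tail}
\beta(2j)|b_j|\le Z\,\frac{(\pi K)^{2j}}{(2j)!}\qquad\text{for }j\ge K.
\end{equation}
Hence $|H(z)|\le(9^K+\e^{3\pi K})Z$ for $|z|\le3$, and it remains to prove $Z\le C^K\|H\|$.

Let $N\coloneqq\lceil AK\rceil$ and $p(s)\coloneqq\sum_{j<N}\beta(2j)b_js^{2j}$.
By the third inequality in \eqref{eq:poly} at $x_0=0$, the absolute values of the coefficients of $p$ sum to at most $2N\e^{4N}\|p\|\le\e^{6N}\|p\|$.
With \eqref{eq:tail}, we obtain
\begin{equation*}
Z\le\e^{6N}\Bigl(\|H\|+Z\sum_{j\ge N}(5/A)^{2j}\Bigr)\le\e^{6N}\|H\|+Z/2.\qedhere
\end{equation*}
\end{proof}

The spatial algorithm \cite[Alg.~1]{RHN25} replaces $\|H\|$ by the Gauss--Legendre approximation $|H|_L\coloneqq(\sum_{l=1}^Lv_lH(s_l)^2)^{1/2}$.
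For this discretization, linearly many nodes suffice in every dimension.

\begin{corollary}\label{cor:gauss}
For $f\in\GG_K$, it holds that $\bigl||H|_L-\|H\|\bigr|\le C^K3^{-L}\|H\|$.
\end{corollary}
\begin{proof}
The Taylor polynomial $p$ of $H$ of degree $L-1$ satisfies $|p|_L=\|p\|$.
By Proposition~\ref{prop:growth}, we have $|H-p|\le C^K3^{-L}\|H\|$ on $[0,1]$.
\end{proof}

\subsection{Smallest Singular Value}\label{sec:singular}

Let $\sigma_K\coloneqq\min\{\|\Sd[f]\|:f\in\GG_K,\ \|f\|=1\}$ be the smallest singular value of the first $K$ columns of $S$.

\begin{theorem}\label{thm:singular}
It holds that
\begin{align}
C^{-K}(K/d)^{K-1}&\le\sigma_K\le C^K(K/d)^{K-1}&&\text{if }K\le d,\\
C^{-d}(d/K)^{(d-1)/2}&\le\sigma_K\le C^d(d/K)^{(d-1)/2}&&\text{if }K\ge d.
\end{align}
\end{theorem}

As a consequence, $H$ obeys a Bernstein inequality for derivatives of order $2\min\{K,d\}$.

\begin{corollary}\label{cor:bernstein}
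For $f\in\GG_K$ and $m=\min\{K,d\}$, it holds that $\|H^{(2m)}\|\le(CK)^{2m}\|H\|$.
\end{corollary}
Both statements are proved in Appendix~\ref{app:singular}.

\section{The Stable Sampling Rate}\label{sec:rate}

From now on, let $0\le\tau\le1/(dK)$ and $\ell\coloneqq\ln(1/\tau)\in(1,\infty]$.
We distinguish three cases, which cover all parameters, and set
\begin{equation}\label{eq:Lambda}
\Lambda\coloneqq\left\{
\begin{array}{lll}
\min\Bigl\{K,\dfrac{\ell}{\ln(\e d\ell/K^2)}\Bigr\}^2&\text{if }K\le d\text{ and }K^2\le d\ell,&\text{(I)}\\[2ex]
\ell^2+K\sqrt{\ell/d}&\text{if }\ell\le d\text{ and }K^2\ge d\ell,&\text{(II)}\\[1ex]
K+d\min\bigl\{K,\,d\,\tau^{-2/(d-1)}\bigr\}&\text{if }K\ge d\text{ and }\ell\ge d.&\text{(III)}
\end{array}\right.
\end{equation}
For $\tau=0$, both minima are understood as $K$.
Where the cases overlap, the expressions agree up to absolute constants.

\begin{theorem}[Stable sampling rate]\label{thm:main}
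For all $d\ge3$, $K\ge2$ and $0\le\tau\le1/(dK)$, it holds that $\Theta(K,d,\tau)\asymp\Lambda$.
In particular, $\Theta(K,d,0)\asymp K\min\{K,d\}$.
\end{theorem}

\begin{remark}
The experiments in \cite{RHN25} penalize $\|f\|_{H^1}$, which lies between $\|f\|$ and $\pi K\|f\|$.
Lemma~\ref{lem:ratio} holds for this penalty with the same proof, so its rate lies between $\Theta(K,d,\pi K\tau)$ and $\Theta(K,d,\tau)$.
The values $K=256$, $\tau=10^{-7}$ and $d\in\{100,1000\}$ used there belong to case (II).
For $d=1000$, we have $\Lambda\approx290$, whereas $K\min\{K,d\}=65536$.
We do not track constants, so these numbers only suggest that the choice $J=1024$ relies on the regularization.
\end{remark}

The upper bound follows from a Markov inequality.
For the lower bound, we construct two kinds of functions in $\Sd[\GG_K]$ that the first $J$ cosines hardly see.
One is concentrated near $s=1$ and the other near $s=0$.

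\subsection{Upper Bound}

\begin{proposition}[Markov inequality]\label{prop:markov}
For $f\in\GG_K$, it holds that $\|H'\|\lesssim\Lambda\,Y(f)$.
\end{proposition}
\begin{proof}
We normalize $Y(f)=1$, so that $\|H\|\le1$ and $\|f\|\le\min\{1/\tau,1/\sigma_K\}$.

\emph{Step 1: Interpolation inequalities.}
Let $u$ be smooth on an interval $I$ of length $h$, and let $p$ be its Taylor polynomial of degree $k-1$ at an endpoint.
Young's inequality gives $\|(u-p)^{(i)}\|_I\le\frac{h^{k-i}}{(k-i)!}\|u^{(k)}\|_I$ for $i=0,1$.
Together with \eqref{eq:poly}, this yields
\begin{equation}\label{eq:local}
\frac1k\|u'\|_I+\|u'\|_{I'}\lesssim\frac kh\Bigl(\|u\|_I+(\e h/k)^k\|u^{(k)}\|_I\Bigr).
\end{equation}
Assume that $\|H^{(k)}\|\le\Omega^k$ and take $h=1/\lceil1+\e\Omega/k\rceil$.
We tile $[0,1]$ by intervals $I$, and we tile $[0,\frac12]$ by middle halves $I'$ of intervals $I\subset[-1,1]$.
Since $H$ is even, summing the squares of \eqref{eq:local} shows that
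\begin{equation}\label{eq:interior}
\|H^{(k)}\|\le\Omega^k\quad\Longrightarrow\quad\|H'\|\lesssim k(k+\Omega)\quad\text{and}\quad\|H'\|_{[0,1/2]}\lesssim k+\Omega.
\end{equation}

\emph{Step 2: Admissible pairs $(k,\Omega)$.}
By Proposition~\ref{prop:growth} and Cauchy's estimate, we can take $k=K$ and $\Omega=CK$.
Thus
\begin{equation}\label{eq:markov_K}
\|H'\|\lesssim K^2\qquad\text{and}\qquad\|H'\|_{[0,1/2]}\lesssim K.
\end{equation}
If $\tau>0$, then $\|f\|_\infty\le\sqrt{2K}/\tau\le\e^{2\ell}$.
Since $|H^{(2j)}|\le\beta(2j)(\pi K)^{2j}\|f\|_\infty$ and $\beta(2j)\le(j/n)^j$, we can also take
\begin{equation}\label{eq:pair}
k=2j\qquad\text{and}\qquad\Omega=\pi K\sqrt{j/n}\;\e^{\ell/j}\qquad\text{for any }j\ge1.
\end{equation}

\emph{Step 3: The interval $[\frac12,1]$.}
Let $g$ be the extension of $f|_{[0,1]}$ by zero and $u(x)\coloneqq\e^{x/2}\Sd[g](\e^x)$.
Then $\|u\|_{\R_-}=\|H\|\le1$ and $\|u'\|_{\R_-}=\|sH'+H/2\|$.
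Let $1\le\kappa\le n$.
By \eqref{eq:mellin} and \eqref{eq:beta_complex}, the Fourier transform of $u$ satisfies $\||\omega|^\kappa\hat u\|_\R\le\Omega^\kappa$ with $\Omega\coloneqq3\kappa(2\sqrt d\,\|f\|)^{1/\kappa}$.
Split $u=u_1+u_2$ into the frequencies $|\omega|\le\Omega$ and $|\omega|>\Omega$.
Then $\|u_2\|_\R\le1$ and $\|u_2'\|_\R\le\Omega$.
Moreover, $\|u_1\|_{\R_-}\le2$ and $\|u_1^{(k)}\|_\R\le\Omega^k$ for $k=\lceil\kappa\rceil$.
Tiling $\R_-$ by intervals of length $k/(\e\Omega)$ in \eqref{eq:local} gives $\|u_1'\|_{\R_-}\lesssim\kappa\Omega$.
Hence
\begin{equation}\label{eq:boundary}
\|H'\|_{[1/2,1]}\lesssim1+\kappa^2\bigl(2\sqrt d\,\|f\|\bigr)^{1/\kappa}.
\end{equation}

\emph{Step 4: The three cases.}
In case (I), the bound $K^2$ is \eqref{eq:markov_K}.
If $\tau>0$, let $x\coloneqq d\ell/K^2\ge1$ and $j\coloneqq\lceil4\ell/\ln(\e x)\rceil$.
Then \eqref{eq:pair} gives
\begin{equation*}
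\Omega\lesssim\sqrt{j\ell}\,x^{-1/4}\lesssim j\sqrt{\ln(\e x)}\,x^{-1/4}\lesssim j,
\end{equation*}
and \eqref{eq:interior} yields $\|H'\|\lesssim j^2$.
Since $\ln(\e x)\le3\ell$, we have $j\lesssim\ell/\ln(\e x)$ as required.

In case (II), we take $j=\lceil\ell\rceil$ in \eqref{eq:pair} and get $\|H'\|_{[0,1/2]}\lesssim\ell+K\sqrt{\ell/d}$.
In \eqref{eq:boundary}, we take $\kappa=\min\{\ell,n\}\ge\ell/3$.
As $2\sqrt d\,\|f\|\le\e^{2\ell}$, this gives $\|H'\|_{[1/2,1]}\lesssim\ell^2$.

In case (III), we use \eqref{eq:markov_K} on $[0,\frac12]$ and \eqref{eq:boundary} with $\kappa=n$.
The claim follows since $\|f\|^{1/n}\lesssim\min\{\tau^{-1/n},K/d\}$ by Theorem~\ref{thm:singular}.
\end{proof}

\subsection{Obstruction 1: Concentration at the Boundary}

On $L^2([0,1])$, we consider the seminorm
\begin{equation}
D(G)\coloneqq\min_{f\in\GG_K}\bigl(\|G-\Sd[f]\|+\tau\|f\|\bigr)\le\|G\|.
\end{equation}
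The next proposition shows that good approximation of monomials forces a large rate.

\begin{proposition}\label{prop:boundary}
Let $1\le M\le N$ be integers such that $D(s^{2j})\le N^{-1/2}\e^{-M}$ for $j=0,\ldots,N$.
Then $\mu(J)\ge c\exp(cMN/J)$ for all $J\ge N$.
\end{proposition}
\begin{proof}
The function $e_\lambda(s)\coloneqq\cosh(\lambda s)/(\lambda\sinh\lambda)$ satisfies
\begin{equation}\label{eq:cosh}
\int_0^1e_\lambda(s)\cos(\pi js)\dd s=\frac{(-1)^j}{\lambda^2+\pi^2j^2}.
\end{equation}
Let $N/8\le\lambda\le N/4$.
The Taylor coefficients of $e_\lambda$ are nonnegative with sum at most $C/N$.
Those of $s^{2j}$ with $j>N$ sum to at most $CN^{-1}(\e/8)^{2N}\le CN^{-1}\e^{-2N}$.
Therefore
\begin{equation}\label{eq:Dcosh}
D(e_\lambda)\lesssim N^{-3/2}\e^{-M}.
\end{equation}

Now fix $\lambda\coloneqq N/8$ and $b\coloneqq\lfloor\epsilon M\rfloor$.
Set $z_j\coloneqq\lambda^2/(\lambda^2+\pi^2j^2)$ and $\zeta\coloneqq z_J$, so that $\zeta\le1/600$ and $\sqrt\zeta\asymp N/J$.
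If $b\sqrt\zeta<1$, then $MN/J\lesssim1$, and the claim follows from $\mu\ge1$.
Otherwise, $b'\coloneqq\lceil\zeta^{-1/2}\rceil\le b$.
With the Chebyshev polynomials $T_k$, we define
\begin{equation}
q(z)\coloneqq\bigl(1-T_{b'}(1-2z)\bigr)\,T_b(1+2\zeta-2z),\qquad
R(z)\coloneqq q(z)\prod_{i=1}^{2b}\Bigl(1+\frac{iz}{2b}\Bigr)^{-1}.
\end{equation}
For $j<J$, we have $z_j\in[\zeta,1]$ and thus $|R(z_j)|\le2$.
For $2J\le j\le3J$, we have $z_j\in[\zeta/9,\zeta/3]$.
There, the first factor of $q$ equals $2\sin^2(b'\arcsin\sqrt{z_j})\ge\frac15$, as the angle lies in $[\frac13,1]$.
The second factor is at least $T_b(1+\zeta)\ge\frac12(1+\sqrt{2\zeta})^b\ge\frac12\e^{b\sqrt\zeta}$, and the product in $R$ is at least $\e^{-b\zeta}$.
Hence
\begin{equation}\label{eq:large}
R(z_j)\ge\tfrac1{10}\e^{b\sqrt\zeta/2}\qquad\text{for }2J\le j\le3J.
\end{equation}

In the variable $x=1/z$, we have $R=x^{2b}q(1/x)/\prod_i(x+\frac i{2b})$.
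The numerator is a polynomial of degree less than $2b$ because $q(0)=0$.
By the Chebyshev recurrence, its coefficients have absolute sum at most $C^b$.
Partial fractions give
\begin{equation}
R=\sum_{i=1}^{2b}\frac{r_i}{x+\frac i{2b}},\qquad
\sum_{i=1}^{2b}|r_i|\le C^b\sum_{i=1}^{2b}\frac{(2b)^{2b-1}}{(i-1)!\,(2b-i)!}\le C^b.
\end{equation}
Let $G\coloneqq\lambda^2\sum_ir_ie_{\lambda_i}$ with $\lambda_i\coloneqq\lambda(1+\frac i{2b})^{1/2}$.
By \eqref{eq:cosh}, we have $\int_0^1G(s)\cos(\pi js)\dd s=(-1)^jR(z_j)$.
Thus $\|\Pi_JG\|\le3\sqrt J$, and $\|G\|\ge\frac1{10}\sqrt J\,\e^{b\sqrt\zeta/2}$ by \eqref{eq:large}.
By \eqref{eq:Dcosh} and the choice of $\epsilon$, we also have $D(G)\le C^b\e^{-M}\sqrt N\le\sqrt J$.
The minimizer $f$ in $D(G)$ therefore satisfies $Y_J(f)\le4\sqrt J$ and $Y(f)\ge\|G\|-\sqrt J$.
Lemma~\ref{lem:ratio} and $\mu\ge1$ give $\mu(J)\ge\frac1{50}\e^{b\sqrt\zeta/2}$.
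\end{proof}

\subsection{Obstruction 2: Concentration at the Origin}

The function $\Sd[g_k]$ mainly contains frequencies up to the order $k/\sqrt d$.
A divided difference of order $M$ raises these by a factor $\sqrt M$ and costs only a factor $C^M$ in the norm of $f$.

\begin{proposition}\label{prop:origin}
There are absolute constants $A,\epsilon>0$ such that the following holds.
\begin{enumerate}
\item[(i)] If $M\ge1$ is an integer with $M\le\epsilon\min\{d,\ell\}$ and $K\sqrt{M/d}\ge AM^2$, then $\Theta\gtrsim K\sqrt{M/d}$.
\item[(ii)] For every $d$, there is $c(d)>0$ with $\Theta\ge c(d)K$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The assumptions ensure $M\le n/8$ and $K\ge4M$.
For $i=0,\ldots,M$, let $k_i\coloneqq K-1-i\lfloor K/(4M)\rfloor$ and $u_i\coloneqq(K/k_i)^2$.
Then $u_i\in[1,4]$ and $|u_i-u_l|\ge|i-l|/(4M)$.
We choose
\begin{equation}
f(t)\coloneqq\sum_{i=0}^M\frac{u_i^{-1/2}\cos(\pi k_it)}{\prod_{l\ne i}(u_i-u_l)},\qquad\text{so that}\qquad\|f\|\le\frac{(8M)^M}{M!}\le(8\e)^M.
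\end{equation}
The operator $\Sd$ maps the $i$th numerator to $c_d\int_0^\infty\cos(\pi Ksv)(1-u_iv^2)_+^{n-1}\dd v$.
Hence $H$ is the cosine transform of a divided difference in $u$.
By the Hermite--Genocchi formula and the substitution $v=x\sqrt{M/n}$, there is a probability measure $\nu$ on $[1,4]$ such that
\begin{equation}
H(s)=\alpha\int_0^\infty\cos(\Omega sx)\phi(x)\dd x,\qquad
\phi(x)\coloneqq x^{2M}\int\Bigl(1-\frac{uMx^2}{n}\Bigr)_+^{n-1-M}\dd\nu(u),
\end{equation}
where $\Omega\coloneqq\pi K\sqrt{M/n}\ge AM^2$ and $|\alpha|=c_d\binom{n-1}{M}(M/n)^{M+1/2}\ge2^{-M}\sqrt{M/n}$.

Let $\delta\coloneqq\frac12\e^{-4}$.
On $[\frac12,1]$, we have $\phi\ge4^{-M}(1-4M/n)^n\ge\delta^{2M}$, so $\|\phi\|_{\R_+}\ge\frac12\delta^{2M}$.
Using $\phi(x)\le x^{2M}$ on $[0,\delta]$, we get
\begin{equation}\label{eq:hardy}
\|\phi/x\|_{\R_+}\le\delta^{2M-1}+\delta^{-1}\|\phi\|_{\R_+}\lesssim\|\phi\|_{\R_+}.
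\end{equation}
The function $\phi$ vanishes at zero and for large $x$, and $\phi'\le2M\phi/x$.
Therefore, \eqref{eq:hardy} and the Cauchy--Schwarz inequality on $[0,1]$ and on $[1,\infty)$ give
\begin{equation}\label{eq:variation}
\int_0^\infty|\phi'|\dd x=2\int_0^\infty(\phi')_+\dd x\le4M\int_0^\infty\frac{\phi}{x}\dd x\lesssim M\|\phi\|_{\R_+}.
\end{equation}

By Plancherel's theorem, $X\coloneqq\|H\|_{\R_+}=|\alpha|\sqrt{\pi/(2\Omega)}\,\|\phi\|_{\R_+}$.
In the same way, \eqref{eq:hardy} shows that $H_1(s)\coloneqq\int_0^sH(t)\dd t$ satisfies $\|H_1\|_{\R_+}\lesssim X/\Omega$.
Integration by parts and \eqref{eq:variation} give $|H(s)|\lesssim MX/(\sqrt\Omega\,s)$, so that $\|H\|_{[1,\infty)}\le X/10$ by the choice of $A$.
With $\chi(s)\coloneqq\min\{1,2-s\}$, every $p\in\GG_J$ with $\|p\|=1$ satisfies
\begin{equation}
\langle H,p\rangle=-\int_0^2H_1\,(\chi p)'\dd s-\int_1^2H\chi p\dd s\le\Bigl(\frac{CJ}{\Omega}+\frac1{10}\Bigr)X.
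\end{equation}
Finally, $X\ge c^M(dK)^{-1/2}\ge c^M\sqrt\tau$, so that $\tau\|f\|\le C^M\e^{-\ell/2}X\le X/10$ by the choice of $\epsilon$.
For $J\le c\,\Omega$, we conclude that $Y_J(f)\le\frac3{10}X$ and $Y(f)\ge\frac9{10}X$.
Thus $\mu(J)\ge3$.

(ii) Take $f(t)=\cos(\pi(K-1)t)$.
Then $H(s)=\eta_d(\pi(K-1)s)$, where $\eta_d\in L^2(\R_+)$ is the cosine transform of $\varrho_d$.
Let $X\coloneqq\|H\|_{\R_+}$, which is of order $K^{-1/2}$ for fixed $d$.
There is $R=R(d)$ with $\|H\|_{[R/K,\infty)}\le X/10$.
Since $\|p\|_\infty\le\sqrt{2J}\|p\|$ on $\GG_J$, we obtain $\|\Pi_JH\|\le(\sqrt{2JR/K}+\frac1{10})X$.
If $K$ is large in terms of $d$, then $K\ge R$ and $\tau\|f\|\le1/K\le X/10$.
Hence $\mu(J)\ge3$ for $J\le K/(200R)$.
The remaining values of $K$ are covered by $\Theta\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Integration by parts and Parseval's identity give $\|H-\Pi_JH\|\le\|H'\|/(\pi J)$.
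Proposition~\ref{prop:markov} therefore implies $Y_J(f)^2\ge(1-C\Lambda^2/J^2)Y(f)^2$, and $\Theta\lesssim\Lambda$ follows from Lemma~\ref{lem:ratio}.

For the lower bound, let $m\coloneqq\sqrt\Lambda$ in case (I) and $m\coloneqq\min\{\ell,d\}$ in the other cases.
Then $m\le\min\{K,d,\ell\}$, with equality if $\tau=0$.

\paragraph{Step 1: The Term $m^2$}
We claim that
\begin{equation}\label{eq:step1}
\mu(J)\ge c\exp(cm^2/J)\qquad\text{for }J\ge m.
\end{equation}
Let $N\coloneqq\lfloor\epsilon m\rfloor$.
We can assume $N\ge1$, since \eqref{eq:step1} is trivial for bounded $m$.
Set
\begin{equation}
\rho\coloneqq\Bigl\lfloor\min\Bigl\{\frac K{2N},\sqrt{\frac n{512N}}\Bigr\}\Bigr\rfloor\ge1,\qquad\text{so that}\qquad\frac n{N\rho^2}\lesssim\max\Bigl\{1,\frac{dm}{K^2}\Bigr\}
\end{equation}
with a constant independent of $\epsilon$.
The maximum equals one in the cases (II) and (III), and it is at most $d\ell/K^2$ in case (I).
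By the definition of $m$ and the choice of $\epsilon$, it follows that
\begin{equation}\label{eq:budget}
N\ln\frac{90n}{N\rho^2}\le\ell.
\end{equation}
For $j\le N$, take $p_j\in\GG_{2N}$ from Lemma~\ref{lem:monomials} with $Q=y^{2N}$.
The bound $|t^{2j}-p_j(t)|\le(2t)^{4N}$ holds for $0\le t\le1$ by that lemma, and for $t\ge1$ because $0\le p_j\le1$.
Let $f_j(t)\coloneqq p_j(\rho t)/(\rho^{2j}\beta(2j))$, which lies in $\GG_K$.
By the product formula in \eqref{eq:beta}, we have
\begin{equation}
\|s^{2j}-\Sd[f_j]\|\le\frac{(2\rho)^{4N}\beta(4N)}{\rho^{2j}\beta(2j)}\le16^N\Bigl(\frac{2N\rho^2}{n}\Bigr)^{2N-j}\le16^{-N}.
\end{equation}
The same formula shows that $\rho^{2j}\beta(2j)$ decreases for $j\le N$.
Hence, \eqref{eq:beta_real} and \eqref{eq:budget} give
\begin{equation}
\tau\|f_j\|\le\frac{\tau}{\rho^{2N}\beta(2N)}\le\tau\Bigl(\frac{2\e n}{N\rho^2}\Bigr)^N\le16^{-N}.
\end{equation}
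Thus $D(s^{2j})\le\e^{-2N}$, and Proposition~\ref{prop:boundary} with $M=N$ proves \eqref{eq:step1}.
Since $\mu$ is nonincreasing and $\Theta\ge1$, we conclude that $\Theta\gtrsim m^2$.
This settles case (I) and the first term in case (II).

\paragraph{Step 2: No Regularization}
For $\tau=0$, we claim that
\begin{equation}\label{eq:step2}
\mu(J)\ge c\exp\bigl(cK\min\{K,d\}/J\bigr)\qquad\text{for all }J.
\end{equation}
Only $J\ge K$ needs a proof.
If $K<Ad$, the claim follows from \eqref{eq:step1}.
Otherwise, let $N\coloneqq\lfloor K/A\rfloor\ge d$ and $\rho\coloneqq\lfloor K/d\rfloor\ge AN/(2d)$.
Take $p_j\in\GG_K$ from Lemma~\ref{lem:monomials} with $Q=Q_\rho$, and approximate $s^{2j}$ by $\Sd[p_j]/\beta(2j)$.
For $j\le N$, the bound \eqref{eq:beta_real} gives $1/\beta(2j)\le1/\beta(2N)\le(6\e N/d)^n$.
With \eqref{eq:fejer}, we get
\begin{equation}
D(s^{2j})\le\frac{\|\Sd[Q_\rho]\|}{\beta(2j)}\le3\Bigl(\frac{2d}{AN}\Bigr)^{1/2}\Bigl(\frac{24\e}{A}\Bigr)^n\le N^{-1/2}\e^{-d}.
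\end{equation}
Proposition~\ref{prop:boundary} with $M=d$ now proves \eqref{eq:step2}.

\paragraph{Step 3: The Second Term in Case (III)}
By Theorem~\ref{thm:singular}, there is an absolute constant $C_0$ with $\sigma_{K'}\ge4(d/(C_0K'))^n$ for all $K'\ge d$.
If $\tau^{-1/n}<C_0$, the term is of order $d^2=m^2$ and Step~1 applies.
Otherwise, $K'\coloneqq\min\{K,\lfloor d\tau^{-1/n}/C_0\rfloor\}$ satisfies $K'\ge d$ and $\sigma_{K'}\ge4\tau$.
For $J\le cK'd$, the bound \eqref{eq:step2} with $K'$ in place of $K$ provides $0\ne f\in\GG_{K'}$ with $\|\Pi_JH\|\le\|H\|/4$.
As $\tau\|f\|\le\|H\|/4$, we get $Y(f)>2Y_J(f)$.
Hence $\Theta\gtrsim K'd$.

\paragraph{Step 4: The Term $K\sqrt{m/d}$}
This is the remaining term in the cases (II) and (III).
By Step~1, we can assume that it exceeds $m^2$ by a large absolute factor.
Let $M\coloneqq\lfloor\epsilon m\rfloor$ with $\epsilon$ from Proposition~\ref{prop:origin}.
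If $M\ge1$, part (i) of that proposition applies.
If $M=0$, then $\ln d\le m<1/\epsilon$.
This leaves finitely many dimensions, which are covered by part (ii).
\qed

\section{Error Estimates below the Stable Rate}\label{sec:below}

Finally, we quantify the loss if $\tau=0$ and $J$ is smaller than $\Theta$.
By Lemma~\ref{lem:ratio}, this is also the supremum of the loss over all $\tau>0$.

\begin{theorem}\label{thm:exponential}
There is an absolute constant $A$ such that, for $\tau=0$ and $J\ge AK$,
\begin{equation}
c\exp\Bigl(c\,\frac{K\min\{K,d\}}{J}\Bigr)\le\mu(J)\le C\exp\Bigl(C\,\frac{K\min\{K,d\}}{J}\Bigr).
\end{equation}
The lower bound holds for every $J$.
In particular, the loss for $J=4K$ is at least exponential in $\min\{K,d\}$.
\end{theorem}
\begin{proof}
The lower bound is \eqref{eq:step2}.
Let $m\coloneqq\min\{K,d\}$, $B\coloneqq1+Km/J$ and $f\in\GG_K$ with $\|H\|=1$.
We have to show that $\|\Pi_JH\|\ge\e^{-CB}$, and we can assume $\|\Pi_JH\|\le\frac12$.
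No constant below depends on $A$.

By Corollary~\ref{cor:bernstein}, we have $\|H^{(2m)}\|\le(C_1K)^{2m}$ with some $C_1\ge1$.
The odd derivatives of $H$ vanish at zero, so $2m$ integrations by parts give, for $j\ge1$,
\begin{equation}\label{eq:expansion}
\langle H,g_j\rangle=\frac{(-1)^j}{j}\,q(J/j)+\delta_j,\qquad
q(w)\coloneqq\frac{\sqrt2}{\pi}\sum_{i=0}^{m-1}(-1)^iH^{(2i+1)}(1)\Bigl(\frac w{\pi J}\Bigr)^{2i+1},
\end{equation}
where $|\delta_j|=(\pi j)^{-2m}|\langle H^{(2m)},g_j\rangle|$.
Thus $\delta\coloneqq(\sum_{j\ge J/2}\delta_j^2)^{1/2}\le(C_1/A)^{2m}\le\frac14$.

First, we bound $q$ from above.
Let $p$ be the Taylor polynomial of $H$ of degree $2m-1$ at $s=1$, and let $I=[1-h,1]$ with $h=m/(2C_1K)$.
Then $\|H-p\|_I\le(C_1Kh)^{2m}/(2m)!\le1$.
The third inequality in \eqref{eq:poly} gives $|H^{(i)}(1)|\lesssim\sqrt{Km}\,(CKm)^i/i!$ for $i<2m$.
Therefore
\begin{equation}\label{eq:q_upper}
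|q(w)|\le\sqrt J\,\e^{C_2B}\qquad\text{for complex }|w|\le10.
\end{equation}
On the other hand, $\sum_{j\ge J}\langle H,g_j\rangle^2\ge\frac34$ and \eqref{eq:expansion} imply $\sum_{j\ge J}q(J/j)^2/j^2\ge\frac13$.
Since $\sum_{j\ge J}j^{-2}\le2/J$, there is $w_0\in(0,1]$ with $|q(w_0)|\ge\sqrt{J/6}$.

Next, we carry this lower bound over to $[1,2]$.
By Jensen's formula, $q$ has $Z\lesssim B$ zeros $w_1,\ldots,w_Z$ in the disc $|w-w_0|\le3$.
Write $q(w)=q_0(w)\prod_{i=1}^Z(w-w_i)$.
By the maximum principle, $q_0$ obeys the bound \eqref{eq:q_upper} for $|w-w_0|\le9$, and $|q_0(w_0)|\ge3^{-Z}\sqrt{J/6}$.
The function $\ln(\sqrt J\,\e^{C_2B}/|q_0|)$ is harmonic and nonnegative for $|w-w_0|\le3$.
Harnack's inequality yields $|q_0|\ge\sqrt J\,\e^{-CB}$ on $[1,2]$.

There are at least $J/3$ points $J/j$ with $J/2\le j<J$.
They lie in $[1,2]$ and have mutual distances at least $1/J$.
We discard those within distance $1/J$ of one of $w_1,\ldots,w_Z$.
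Since $B/J\le2/A$, this removes at most $3Z\le J/12$ points and leaves a set $\mathcal W$ of at least $J/4$ points.
A disc of radius $r\ge1/J$ contains at most $3Jr$ of them.
Hence, for $i=1,\ldots,Z$,
\begin{equation}
\sum_{w\in\mathcal W}\ln\frac1{|w-w_i|}\le\int_{1/J}^1\#\{w\in\mathcal W:|w-w_i|\le r\}\,\frac{\mathrm dr}{r}\le3J.
\end{equation}
Consequently, the geometric mean of $|q|$ over $\mathcal W$ is at least $\sqrt J\,\e^{-CB}$, and so is its quadratic mean.
With \eqref{eq:expansion}, we obtain $\|\Pi_JH\|\ge\e^{-C_3B}-\delta$.
Since $B\le2m$, the choice of $A$ ensures $\delta\le\frac12\e^{-C_3B}$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We determined how many rows the frequency domain algorithm for kernel slicing needs, jointly in the number of unknowns, the dimension and the regularization parameter.
Without regularization, it needs $K\min\{K,d\}$ rows up to constants, while $\mathcal O(K)$ Gauss--Legendre nodes reproduce the norm in every dimension.
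With moderate regularization, even an underdetermined truncation is quasi-optimal in high dimensions.
Our constants are absolute but not optimized, and we treated neither the $H^1$ data term nor quadrature errors in the matrix entries.
For $\tau=0$ and $K\le J<AK$, we only have a lower bound on the loss.
In particular, we do not know whether all square sections of $S$ are invertible.

\begin{thebibliography}{99}

\bibitem{AHKM15} B.~Adcock, A.~C. Hansen, G.~Kutyniok, and J.~Ma.
Linear stable sampling rate: Optimality of 2D wavelet reconstructions from Fourier measurements.
arXiv:1403.0172, 2014.

\bibitem{AHP13} B.~Adcock, A.~C. Hansen, and C.~Poon.
Beyond consistent reconstructions: Optimality and sharp bounds for generalized sampling, and application to the uniform resampling problem.
\emph{SIAM J. Math. Anal.}, 45, 2013.

\bibitem{AHRT14} B.~Adcock, A.~C. Hansen, B.~Roman, and G.~Teschke.
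Generalized sampling: Stable reconstructions, inverse problems and compressed sensing over the continuum.
arXiv:1310.1141, 2013.

\bibitem{AHS14} B.~Adcock, A.~C. Hansen, and A.~Shadrin.
A stability barrier for reconstructions from Fourier samples.
\emph{SIAM J. Numer. Anal.}, 52, 2014.

\bibitem{AHM14} B.~Adcock, D.~Huybrechs, and J.~Mart\'in-Vaquero.
On the numerical stability of Fourier extensions.
\emph{Found. Comput. Math.}, 14, 2014.

\bibitem{AS23} B.~Adcock and A.~Shadrin.
Fast and stable approximation of analytic functions from equispaced samples via polynomial frames.
\emph{Constr. Approx.}, 57, 2023.

\bibitem{BE95} P.~Borwein and T.~Erd\'elyi.
\emph{Polynomials and Polynomial Inequalities}.
Springer, 1995.

\bibitem{H24} J.~Hertrich.
Fast kernel summation in high dimensions via slicing and Fourier transforms.
arXiv:2401.08260, 2024.

\bibitem{HJQ25} J.~Hertrich, T.~Jahn, and M.~Quellmalz.
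Fast summation of radial kernels via QMC slicing.
arXiv:2410.01316, 2024.

\bibitem{HG10} T.~Hrycak and K.~Gr\"ochenig.
Pseudospectral Fourier reconstruction with the modified inverse polynomial reconstruction method.
\emph{J. Comput. Phys.}, 229, 2010.

\bibitem{N76} D.~J. Newman.
Derivative bounds for M\"untz polynomials.
\emph{J. Approx. Theory}, 18, 1976.

\bibitem{RHN25} N.~Rux, J.~Hertrich, and S.~Neumayer.
Numerical methods for kernel slicing.
arXiv:2510.11478, 2025.

\bibitem{RQS25} N.~Rux, M.~Quellmalz, and G.~Steidl.
Slicing of radial functions: A dimension walk in the Fourier space.
arXiv:2408.11612, 2024.

\end{thebibliography}

\appendix
\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:ratio}}\label{app:ratio}

Note that $Y(f)>0$ for $f\ne0$, since $\Sd$ multiplies the Taylor coefficients of $f$ by positive numbers.

For the lower bound, take $f\in\GG_K$ with $Y_J(f)<Y(f)$ and let $F\coloneqq H-\Pi_JH\ne0$.
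Then $\langle F,H\rangle=\|F\|^2=Y(f)^2-Y_J(f)^2$, and thus
\begin{equation}
\min_{\alpha\in\R}E_{\pm F}(\alpha f)=\|F\|\,Y_J(f)/Y(f).
\end{equation}
Since $\Pi_JF=0$, a method returns the same $f_0$ for $F$ and $-F$.
By the parallelogram identity, one of $E_F(f_0)$ and $E_{-F}(f_0)$ is at least $\|F\|$.

For the upper bound, assume that the supremum is finite.
We work in $L^2([0,1])^2$ with the map $Tf\coloneqq(\Sd[f],\tau f)$ and the orthogonal projection $\Pi\coloneqq\Pi_J\times\mathrm{Id}$.
Let $f^*$ minimize $E_F$, and set $r\coloneqq(F,0)-Tf^*$ and $v\coloneqq T(\hat f-f^*)$.
We can assume $v\ne0$.
The normal equations of \eqref{eq:objective} and \eqref{eq:truncated} give $\langle r,v\rangle=0$ and $\|\Pi v\|^2=\langle r,\Pi v\rangle$.
Let $\theta$ be the angle between $v$ and $\Pi v$, so that $\cos\theta=\|\Pi v\|/\|v\|>0$.
Since $r\perp v$, we have $\langle r,\Pi v\rangle\le\|r\|\|\Pi v\|\sin\theta$, and hence $\|v\|\le\|r\|\tan\theta$.
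Therefore
\begin{equation}
E_F(\hat f)=\bigl(\|r\|^2+\|v\|^2\bigr)^{1/2}\le\frac{\|r\|}{\cos\theta}=\frac{Y(\hat f-f^*)}{Y_J(\hat f-f^*)}\,E_F(f^*).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:beta}}\label{app:beta}

By \eqref{eq:beta}, we have $-\ln\beta(2j)=\sum_{i<j}\ln(1+n/(i+\frac12))$.
Each summand is at least $\ln(1+n/j)$.
By convexity, the sum is at most
\begin{equation}\label{eq:integral}
\int_0^j\ln(1+n/x)\dd x=j\ln(1+n/j)+n\ln(1+j/n).
\end{equation}
This proves \eqref{eq:beta_real}.

For \eqref{eq:beta_complex}, note that $1\le\beta(-\frac12)\le2c_d\le2\sqrt d$.
The function $\varphi(x)\coloneqq\frac12\ln(1+\omega^2/(4x^2))$ is nonincreasing and convex for $x>0$.
Thus $\Delta(x)\coloneqq\varphi(x)-\varphi(x+n)$ is nonnegative and nonincreasing, and $\Delta(\frac14)\le\ln(4n+1)$.
The product formula $|\Gamma(x)/\Gamma(x+\ii v)|^2=\prod_{k\ge0}(1+v^2/(x+k)^2)$ gives
\begin{equation}
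\ln\frac{\beta(-\frac12)}{|\beta(-\frac12+\ii\omega)|}=\sum_{k\ge0}\Delta(k+\tfrac14)\in\bigl[V,V+\ln(4n+1)\bigr],
\end{equation}
where $V\coloneqq\int_{1/4}^\infty\Delta(x)\dd x=\int_{1/4}^{n+1/4}\varphi(x)\dd x\ge0$.
The upper bound follows from $V\ge\kappa\varphi(\kappa+\frac14)\ge\kappa\ln(|\omega|/(3\kappa))$.
For the lower bound, we compute as in \eqref{eq:integral} that
\begin{equation}
V\le\int_0^n\ln\Bigl(1+\frac{|\omega|}{2x}\Bigr)\dd x\le n+n\ln\Bigl(1+\frac{|\omega|}{2n}\Bigr).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:singular} and Corollary~\ref{cor:bernstein}}\label{app:singular}

\paragraph{The Case $K\le d$}
By \eqref{eq:beta_real}, $\beta(2K-2)$ equals $(K/d)^{K-1}$ up to a factor $C^{\pm K}$.
The lower bound on $\sigma_K$ is thus contained in Proposition~\ref{prop:growth}.
For the upper bound, take $f=y^{K-1}$.
Then $\|f\|\ge(2K)^{-1/2}$ and $\|H\|\le(\pi/2)^{2K-2}\beta(2K-2)$.
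The corollary follows from Proposition~\ref{prop:growth} and Cauchy's estimate.

\paragraph{Upper Bound for $K\ge d$}
If $K<2d$, take $f=1$.
Otherwise, take $f=Q_\rho\in\GG_K$ with $\rho=\lfloor K/d\rfloor$.
Then $\|f\|\ge(2K)^{-1/2}$, and \eqref{eq:fejer} gives $\sigma_K\le6\sqrt d\,(4d/K)^n$.

\paragraph{Cutoff Functions}
Let $K\ge d$ and $h\coloneqq d/(8K)$.
We convolve a step function with $2d+1$ normalized indicators of intervals of length $h/(2d+1)$.
For $a\in\{1-h,1\}$, this yields $\chi_a\in C^{2d}(\R)$ with values in $[0,1]$ such that $\chi_a=1$ on $[0,a]$, $\chi_a=0$ on $[a+h,\infty)$ and $|\chi_a^{(i)}|\le(CK)^i$ for $i\le2d$.
Let $f\in\GG_K$ and $g\coloneqq\chi_af$.
The Leibniz rule and Bernstein's inequality give $\|t^{2d}g^{(2d)}\|_{\R_+}\le(CK)^{2d}\|f\|$.
The transform of $t^{2d}g^{(2d)}$ is $\tilde g$ times $\prod_{l<2d}(\ii\omega-\frac12-l)$, and the modulus of this product lies between $|\omega|^{2d}$ and $(2d+|\omega|)^{2d}$.
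Consequently,
\begin{equation}\label{eq:cutoff}
\bigl\|(1+|\omega|/K)^{2d}\,\tilde g\bigr\|_\R\le C^d\|f\|.
\end{equation}

\paragraph{Lower Bound for $K\ge d$}
Take $a=1-h$, so that $g$ is supported in $[0,1]$.
By the Paley--Wiener theorem, $\mathcal M[v](z)\coloneqq\int_0^1v(t)t^z\dd t$ maps $L^2([0,1])$ onto the Hardy space of the half-plane $\operatorname{Re}z>-\frac12$, with boundary values $\mathcal M[v](-\frac12-\ii\omega)=\sqrt{2\pi}\,\tilde v(\omega)$.
Integration by parts gives
\begin{equation}
(z+1)\cdots(z+2d)\,\mathcal M[g](z)=\mathcal M[t^{2d}g^{(2d)}](z).
\end{equation}
By \eqref{eq:beta} and Stirling's formula, $1/\beta$ is holomorphic in this half-plane and grows at most like $|z|^n$.
Hence $\mathcal M[g]/\beta=\mathcal M[v]$ for some $v\in L^2([0,1])$.
From \eqref{eq:beta_complex} and \eqref{eq:cutoff}, we get $\|v\|\le C^d(K/d)^n\|f\|$.
Evaluating at $z=2j$ shows that $\langle v,\Sd[t^{2j}]\rangle=\langle g,t^{2j}\rangle$.
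Summing the Taylor series of $f$, we obtain
\begin{equation}\label{eq:duality}
X\coloneqq\|f\|_{[0,1-h]}^2\le\langle g,f\rangle=\langle v,H\rangle\le C^d(K/d)^n\|f\|\|H\|.
\end{equation}

It remains to compare $X$ with $\|f\|^2$.
We use the trigonometric Remez inequality \cite[Sec.~5.1]{BE95}.
It states that a $2\pi$-periodic trigonometric polynomial of degree at most $K$ is bounded by $\e^{CK\delta}$ if it is bounded by one outside a set of measure $\delta\le\pi/2$ per period.
By Chebyshev's inequality, $f^2\le X/h$ holds on $[0,1]$ outside a set of measure at most $2h$.
In the variable $\pi t$, we can therefore take $\delta=4\pi h\le\pi/2$ and get $\|f\|_\infty^2\le C^dX/h$.
Thus $\|f\|^2\le X+h\|f\|_\infty^2\le C^dX$.
Together with \eqref{eq:duality}, this proves the theorem.

\paragraph{The Corollary for $K\ge d$}
Now take $a=1$, so that $s^{2d}H^{(2d)}=\Sd[t^{2d}g^{(2d)}]$ on $[0,1]$.
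By \eqref{eq:beta_complex} with $\kappa=n$, we have
\begin{equation}
(2d+|\omega|)^{2d}\,|\beta(-\tfrac12+\ii\omega)|\le C^dd^n(d+|\omega|)^{2d-n}\le C^d(d/K)^n(K+|\omega|)^{2d}.
\end{equation}
Combining \eqref{eq:mellin}, \eqref{eq:cutoff} and the theorem gives
\begin{equation}
\|H^{(2d)}\|_{[1/2,1]}\le(CK)^{2d}(d/K)^n\|f\|\le(CK)^{2d}\|H\|.
\end{equation}
On $[0,\frac12]$, we use Proposition~\ref{prop:growth}.
It shows that a Taylor polynomial $p$ of $H$ of degree at most $CK$ satisfies $|H-p|\le\|H\|$ for $|z|\le2$.
Cauchy's estimate gives $|(H-p)^{(2d)}|\le(2d)!\,\|H\|\le(2K)^{2d}\|H\|$ on $[0,1]$.
The second inequality in \eqref{eq:poly} with $I=[-1,1]$ gives $\|p^{(2d)}\|_{[0,1/2]}\le(CK)^{2d}\|H\|$, which completes the proof.

\end{document}
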